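\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\vv{\mathbf v}\def\bb{\mathbf b}\def\e{\mathbf e}
\def\wh{\widehat{\mathbf w}}\def\zb{\boldsymbol\zeta}
\def\A{\mathbf A}\def\B{\mathbf B}\def\G{\mathbf G}\def\Hb{\mathbf H}
\def\I{\mathbf I}\def\K{\mathbf K}\def\M{\mathbf M}\def\N{\mathbf N}
\def\Pb{\mathbf P}\def\Q{\mathbf Q}\def\T{\mathbf T}\def\X{\mathbf X}
\def\Y{\mathbf Y}\def\Z{\mathbf Z}
\def\Ab{\bar{\mathbf A}}\def\Yb{\bar{\mathbf Y}}
\def\E{\mathbb E}\def\R{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Repairing I.I.D.\ Subsamples for Ridge Regression\\
via a Matrix Chernoff Bound That Counts Edits}
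\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ vectors in $\R^d$, we wish to label a small subsample and fit a ridge
estimator to it. Joint procedures such as volume sampling need $O(d)$ labels,
while i.i.d.\ sampling can need $d\ln d$ because of the coupon collector's
problem. We ask how far an i.i.d.\ sample of linear size is from a good one, and
show that for every dataset it is essentially no farther than for the coupon
collector. The matrix Chernoff inequality bounds the probability of failure by
$de^{-L}$, which says nothing when $L<\ln d$. We prove that, up to a factor
independent of $d$, the same quantity bounds the expected \emph{number of points
that must be deleted or inserted} for the spectral bound to hold with certainty.
The exponent $L$ is unchanged and optimal. For Poisson sampling we also raise
the success probability $1-de^{-L}$ to $(1-e^{-L})^d$. A two-sided version
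contains linear-size spectral sparsification as a special case. For ridge
regression with statistical dimension $d_\lambda$, a sample of
$s\ge Cd_\lambda$ leverage score draws is repaired with
$se^{-\Omega(s/d_\lambda)}$ more labels, and $r$ rounds of i.i.d.\ sampling need
$\Theta(d_\lambda\ln^{(r)}d_\lambda)$ labels. The proofs carry out volume
sampling on the matrix exponential of the sample.
\end{abstract}

\section{Introduction}

Let $\X\in\R^{d\times n}$ have columns $\x_i$ with labels $y_i$, and let
$\lambda\ge0$ be such that $\Z=\X\X^\top+\lambda\I$ is invertible. The ridge
objective and its minimizer are
\[
R(\w)=\|\X^\top\w-\y\|^2+\lambda\|\w\|^2,\qquad \w_\lambda=\Z^{-1}\X\y .
\]
We want to approach $R^*=R(\w_\lambda)$ after seeing few labels. The usual
method draws indices independently, in proportion to the leverage scores
$l_i=\x_i^\top\Z^{-1}\x_i$. Their sum $d_\lambda\le d$ is the statistical
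dimension.

Derezi\'nski and Warmuth \cite{dw} proved that any i.i.d.\ method can require
about $d_\lambda\ln d_\lambda$ labels, and that their regularized volume
sampling gets by with $O(d_\lambda)$. Their hard instance consists of copies of
the coordinate vectors. On that instance the failure of i.i.d.\ sampling is
mild. After $\mu d$ draws about $de^{-\mu}$ coordinates are missing, and one
more label for each of them fills the gap. Is an i.i.d.\ sample this close to a
good one for \emph{every} dataset?

The standard analysis does not tell us. Call a symmetric $d\times d$ matrix
$\Y$ a \emph{summand} if $0\preceq\Y\preceq\I$, and put
\[
\varphi(\delta)=(1+\delta)\ln(1+\delta)-\delta,\qquad\delta>-1 .
\]
If $\A$ is a sum of independent summands with $\E\A=\mu\I$, the matrix Chernoff
inequality \cite{aw,tropp} states that
\begin{equation}\label{eq:chernoff}
P\big(\lambda_{\max}(\A)\ge(1+\epsilon)\mu\big)\le de^{-\mu\varphi(\epsilon)},
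\qquad
P\big(\lambda_{\min}(\A)\le(1-\epsilon)\mu\big)\le de^{-\mu\varphi(-\epsilon)} .
\end{equation}
Its proof also bounds the expected number of offending eigenvalues. However, a
single offending eigenvalue may cost as much to fix as a whole new sample. Take
$\A=\mu(\I-\vv\vv^\top)$ with $\vv=(1,\dots,1)^\top/\sqrt d$. Each inserted
$\e_j\e_j^\top$ raises $\vv^\top\A\vv$ by only $1/d$, so $(1-\epsilon)\mu d$
insertions are needed.

We show that, on average, independent sampling produces only cheap defects. The
proof keeps a negative definite matrix $\Hb$, which is a shifted multiple of the
running sum, and works with
\begin{equation}\label{eq:defs}
V(\Hb)=\det(\I-e^{\Hb}),\qquad \N(\Hb)=(e^{-\Hb}-\I)^{-1},\qquad
\Phi(\Hb)=\tr\N(\Hb).
\end{equation}
Far from the boundary $\Phi$ is close to the trace exponential behind
\eqref{eq:chernoff}, so it starts exponentially small. Near the boundary it is
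close to the trace of an inverse, which volume sampling is designed to control.
To enforce a relative deviation $\delta$ of either sign we use the following
rule:
\begin{equation}\label{eq:rule}
\text{multiply the sampling rate of $\Y$ by}\quad
h=1-\delta\tr\big(\N(\Hb)\Y\big).
\end{equation}
For $\delta>0$ this rejects some points, and for $\delta<0$ it adds some. Since
$\N$ is usually tiny, the rule seldom departs from i.i.d.\ sampling.
Table~\ref{tab} compares the outcome with earlier methods.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l}
Method & Size $s$ needed & Non-i.i.d.\ points & Guarantee\\\hline
Leverage scores \cite{tropp,minsker} & $d_\lambda\ln d_\lambda$ & none & spectral, w.h.p.\\
Regularized volume sampling \cite{dw} & $d_\lambda$ & all & expected inverse\\
I.i.d.\ plus determinantal \cite{dwh,dlm} & $d_\lambda$ & $d_\lambda$ & expected inverse\\
Barrier methods \cite{bss,leesun,cnw} & $d_\lambda$ & all & spectral\\
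\textbf{here} & $d_\lambda$ & $se^{-\Omega(s/d_\lambda)}$ & spectral, always
\end{tabular}
\caption{Subsampling at constant accuracy, with constant factors omitted.}
\label{tab}
\end{table}

\subsection{Related work}

The closest precedent in regression is the augmentation of an independent sample
by a determinantal one. Adding $d$ such points \cite{dwh}, or $d_\lambda$ on
average in the regularized case \cite{dlm}, controls the expected inverse of the
sample matrix. The number of added points does not fall as the sample grows, and
the guarantee holds only in expectation. We take two ideas directly from
\cite{dw}. One is to sample with a weight that cancels the denominator in the
Sherman--Morrison formula. The other is to realize that weight by rejection.

The barrier method of Batson, Spielman and Srivastava \cite{bss} yields
sparsifiers of linear size, also for summands of higher rank \cite{shs} and in
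terms of intrinsic dimension \cite{cnw,cdku}. Randomized versions appear in
\cite{sv,leesun}. They give optimal orders of label complexity for least squares
\cite{cp,cd} and ridge regression \cite{rda}, so the order $O(d_\lambda)$ is not
new here. Those regression methods choose every point adaptively. Allen-Zhu, Liao
and Orecchia \cite{alo} view the exponential and the barrier as two regularizers
for one online problem. Our potential behaves like each of them in a different
part of the spectrum.

Restoring concentration by changing a small part of a random matrix has been
studied for matrices with independent entries \cite{fo,llv,rv}. For general
sample covariance matrices, Charikar, Steinhardt and Valiant \cite{csv} use a
rational barrier to decide which points to discard. That gives a polynomial
tradeoff between the discarded fraction and the norm. I do not know of an
earlier bound on the number of edits with the Chernoff exponent, or of the
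product form in Theorem~\ref{thm:product}.

Drawing fresh samples to fit a residual is familiar from multilevel Monte Carlo
\cite{krieg} and from iterative ridge solvers \cite{mld}. Iterated logarithms
arise in a similar way in parallel load balancing \cite{lw}.

\subsection{Main results}

The results are of two kinds:
\begin{enumerate}
\item \textbf{Probabilistic}: versions of \eqref{eq:chernoff} that remain
informative when $\mu$ is a constant and $d$ is arbitrarily large.
\item \textbf{Statistical}: bounds on how much adaptivity removes the logarithm
from leverage score sampling, measured in points and in rounds.
\end{enumerate}
Throughout, $C$ denotes a sufficiently large absolute constant.

Inequality \eqref{eq:chernoff} has the form of a union bound over $d$
directions. Under Poisson sampling we may treat the directions as independent,
even though the summands do not commute.

\begin{theorem}\label{thm:product}
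Let $\A=\sum_{i=1}^nk_i\Y_i$, where the $\Y_i$ are fixed summands and the $k_i$
are independent Poisson variables, and let $\mu>0$.
\begin{enumerate}
\item If $\E\A\preceq\mu\I$ and $\epsilon>0$, then
$P\big(\A\prec(1+\epsilon)\mu\I\big)\ge\big(1-e^{-\mu\varphi(\epsilon)}\big)^d$.
\item If $\E\A\succeq\mu\I$ and $0<\epsilon<1$, then
$P\big(\A\succ(1-\epsilon)\mu\I\big)\ge\big(1-e^{-\mu\varphi(-\epsilon)}\big)^d$.
\end{enumerate}
\end{theorem}

In the next two theorems $\Y_1,\dots,\Y_s$ are arbitrary independent random
summands and $\Ab=\sum_i\E\Y_i$. An \emph{edit} deletes one of the $\Y_i$ or
inserts a matrix from the support of one of them. The edits are made by
Algorithm~\ref{alg:repair}, which knows the laws of the $\Y_i$ and reads the
sample once, in order. The following is our main result.

\begin{theorem}\label{thm:edit}\leavevmode
\begin{enumerate}
\item Suppose $\Ab\preceq\mu\I$, $\epsilon>0$ and $L=\mu\varphi(\epsilon)>1$.
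Using deletions only, one can always reach a sum $\A\prec(1+\epsilon)\mu\I$, with
\[
\E[\text{\rm number of deletions}]\le\frac{\epsilon\mu\,d}{e^{L-1}-1}.
\]
\item Suppose $\Ab\succeq\mu\I$, $0<\epsilon<1$ and $L=\mu\varphi(-\epsilon)>1$.
Using insertions only, one can always reach a sum $\A\succ(1-\epsilon)\mu\I$, with
\[
\E[\text{\rm number of insertions}]\le\frac{2\epsilon\mu\,d}{e^{L-1}-1}.
\]
\end{enumerate}
\end{theorem}

Nothing is reweighted here. A failed sample needs at least one edit, so for
$L\ge2$ the theorem implies \eqref{eq:chernoff} up to a factor $O(\epsilon\mu)$.
If the inserted matrices may be scaled down, then both sides can be repaired at
once and the ambient dimension disappears.

\begin{theorem}\label{thm:two}
Suppose $\Ab\preceq\mu\I$, $0<\epsilon\le\frac12$ and
$L=\mu\varphi(\epsilon)\ge2$. With at most
\[
C\,\tr(\Ab)\,Le^{-L}
\]
edits in expectation, where inserted matrices have weights in $(0,1]$, one can
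always reach a sum $\A$ with $\|\A-\Ab\|<\epsilon\mu$. Moreover $\E\A=\Ab$. If
only $\A\succ\Ab-\epsilon\mu\I$ is required, the same holds with
$L=\mu\varphi(-\epsilon)$.
\end{theorem}

When the summands have unit trace, $\tr\Ab=s$ and only an $O(Le^{-L})$ fraction
of the sample is edited. Taking $\mu$ of order $1/\epsilon^2$ recovers the sparsifier
size $O(d/\epsilon^2)$ of \cite{bss,shs}. Larger $\mu$ gives something new. For
example, sample $\mu(n-1)$ edges of any connected $n$-vertex graph by effective
resistance, with $\mu\ge C/\epsilon^2$. Editing an expected
$e^{-\Omega(\epsilon^2\mu)}$ fraction of them produces a $(1\pm\epsilon)$
spectral sparsifier. Section~\ref{sec:tight} shows that the exponents in
Theorems~\ref{thm:product}--\ref{thm:two} cannot be improved.

For ridge regression we get a guarantee in expectation, with no failure event
and no assumption on the labels.

\begin{theorem}\label{thm:ridge}
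Draw $s$ indices i.i.d.\ from a distribution $q$ with $sq_i\ge\mu l_i$ for all
$i$. Let $0<\epsilon\le\frac12$ and $L=\mu\varphi(-\epsilon)\ge2$. Without
looking at labels, one can add at most $C\mu d_\lambda Le^{-L}$ indices in
expectation and choose weights $c_i\ge0$ supported on the enlarged sample, so
that always
\[
\widehat\Z=\sum_ic_i\x_i\x_i^\top+\lambda\I\succ(1-\epsilon)\Z .
\]
For every $\y$, the estimator $\wh=\widehat\Z^{-1}\sum_ic_iy_i\x_i$ satisfies
\[
\E\,R(\wh)\le\Big(1+\frac1{(1-\epsilon)^2\mu}\Big)R^* .
\]
For leverage score sampling we may take $\mu=s/d_\lambda$.
\end{theorem}

The added points are chosen one at a time. Our last result counts batches
instead. Let $\ln^{(r)}$ be the $r$-fold iterate of $x\mapsto\max\{1,\ln x\}$.

\begin{theorem}\label{thm:rounds}
Let $r\ge1$ and $s\ge1$ be integers.
\begin{enumerate}
\item Suppose $d_\lambda\ge1$ and $s\ge Cd_\lambda\ln^{(r)}d_\lambda$.
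Algorithm~\ref{alg:rounds} uses at most $r$ rounds of i.i.d.\ leverage score
sampling, each within a subspace, and at most $s+r$ labels. For every $\y$, with
probability at least $0.9$ it returns $\wh$ with
$R(\wh)\le(1+Cd_\lambda/s)R^*$.
\item Let $\X=\I_d$ and $\lambda=d^{-2}$, so that $d_\lambda\ge d-1$. Consider
any method that makes at most $s\le\frac18d\ln^{(r)}d$ draws in $r$ rounds, each
round being i.i.d.\ from an adaptively chosen distribution. For some $\y$, its
output has $R(\wh)\ge d\,R^*>0$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

Thus $\Theta(\log^*d_\lambda)$ rounds are necessary and sufficient for
$O(d_\lambda)$ labels. The case $r=1$ is the coupon collector obstruction of
\cite{dw}.

Section~\ref{sec:prob} proves a one-step inequality for $V$ and $\Phi$, deduces
Theorem~\ref{thm:product}, and discusses tightness. Section~\ref{sec:alg} gives
the two algorithms and proves Theorems~\ref{thm:edit}--\ref{thm:rounds}.
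Section~\ref{sec:conc} lists what remains open.

\section{Probabilistic guarantees}\label{sec:prob}

For $\Hb\prec0$ the functions in \eqref{eq:defs} have the expansions
\begin{equation}\label{eq:series}
\Phi(\Hb)=\sum_{k\ge1}\tr e^{k\Hb},\qquad
-\ln V(\Hb)=\sum_{k\ge1}\frac1k\tr e^{k\Hb}.
\end{equation}
Both are convex in $\Hb$, being traces of convex functions. Their gradients are
$\G=\N+\N^2$ and $\N$, respectively, where $\N=\N(\Hb)\succ0$.

We use the following refinement of the Golden--Thompson inequality
\cite{araki,hp}. For symmetric $\mathbf U,\mathbf W$ and $t>0$,
\begin{equation}\label{eq:gt}
\tr e^{\mathbf U+\mathbf W}\le
\tr\Big[\big(e^{t\mathbf U/2}e^{t\mathbf W}e^{t\mathbf U/2}\big)^{1/t}\Big].
\end{equation}

The next lemma plays the role that Sylvester's identity and the Sherman--Morrison
formula play in volume sampling.

\begin{lemma}\label{lem:step}
Let $\Hb\prec0$, let $\Y$ be a summand and let $\theta\in\R$. Put
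$\beta=e^\theta-1$ and $h=1-\beta\tr(\N\Y)$. If $h>0$, then
$\Hb+\theta\Y\prec0$ and
\[
V(\Hb+\theta\Y)\ge h\,V(\Hb),\qquad
\Phi(\Hb+\theta\Y)\le\Phi(\Hb)+\frac{\beta}{h}\tr(\G\Y).
\]
\end{lemma}

\begin{proof}
Let $\M=e^{\Hb}$ and $\widetilde\M=\M+\beta\M^{1/2}\Y\M^{1/2}$. Convexity of the
exponential on $[0,1]$ gives $e^{\theta\Y}\preceq\I+\beta\Y$. Apply \eqref{eq:gt}
with $\mathbf U=k\Hb$, $\mathbf W=k\theta\Y$ and $t=1/k$, and then monotonicity
of eigenvalues:
\begin{equation}\label{eq:powers}
\tr e^{k(\Hb+\theta\Y)}\le\tr\big[(\M^{1/2}e^{\theta\Y}\M^{1/2})^k\big]
\le\tr\widetilde\M^k\qquad(k\ge1).
\end{equation}
Let $\K=\N^{1/2}\Y\N^{1/2}\succeq0$, so that $h=1-\beta\tr\K$. Since
$\N=\M(\I-\M)^{-1}$,
\[
\I-\widetilde\M=(\I-\M)^{1/2}(\I-\beta\K)(\I-\M)^{1/2}.
\]
As $h>0$, we have $\I-\beta\K\succ0$, and hence $0\prec\widetilde\M\prec\I$. The
right side of \eqref{eq:powers} therefore tends to zero, which forces
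$\Hb+\theta\Y\prec0$.

Summing \eqref{eq:powers} with coefficients $1/k$ and using \eqref{eq:series},
\[
V(\Hb+\theta\Y)\ge\det(\I-\widetilde\M)=V(\Hb)\det(\I-\beta\K)\ge h\,V(\Hb).
\]
The last step uses $\prod_j(1-a_j)\ge1-\sum_ja_j$ for numbers $a_j\le1$ of equal
sign.

Every eigenvalue $x$ of $\K$ lies in $[0,\tr\K]$, so
$\beta x/(1-\beta x)\le\beta x/h$ for either sign of $\beta$. Thus
$(\I-\beta\K)^{-1}\preceq\I+\beta\K/h$. Summing \eqref{eq:powers} with
coefficients $1$ and using $(\I-\M)^{-1}=\I+\N$,
\[
\Phi(\Hb+\theta\Y)\le\tr\big[(\I+\N)(\I-\beta\K)^{-1}\big]-d
\le\Phi(\Hb)+\frac\beta h\tr\big[(\I+\N)\K\big].
\]
Finally, $\tr[(\I+\N)\K]=\tr(\G\Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

Let $\delta=\epsilon$ in Part 1 and $\delta=-\epsilon$ in Part 2. Put
$\Ab=\E\A$, $\theta=\ln(1+\delta)$ and $L=\mu\varphi(\delta)$. In both parts
$\delta\Ab\preceq\delta\mu\I$, and
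\begin{equation}\label{eq:identity}
\delta\mu+L=(1+\delta)\mu\theta .
\end{equation}
Extend $V$ to all symmetric matrices by
$V(\Hb)=\prod_j(1-e^{\lambda_j(\Hb)})_+$. This function is Lipschitz, takes
values in $[0,1]$, and is positive exactly when $\Hb\prec0$.

Let $\nu_i=\E k_i$. For $m\in\mathbb Z_{\ge0}^n$ and $t\in[0,1]$, let $\pi_m(t)$
be the probability that independent Poisson variables with means $t\nu_i$ take
the values $m_i$. Define
\[
v_m(t)=V\Big(\theta\sum_im_i\Y_i-\delta t\Ab-L\I\Big),\qquad
f(t)=\sum_m\pi_m(t)v_m(t).
\]
We have $\pi_m'=\sum_i\nu_i(\pi_{m-\e_i}-\pi_m)$, where terms with a negative
index are zero. The $v_m$ are uniformly bounded and uniformly Lipschitz, so we
may integrate term by term:
\[
f(1)-f(0)=\int_0^1\sum_m\pi_m(t)
\Big[v_m'(t)+\sum_i\nu_i\big(v_{m+\e_i}(t)-v_m(t)\big)\Big]\,dt .
\]
The bracket is nonnegative at each $t\in(0,1)$ where $v_m$ is differentiable. If
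$v_m(t)=0$, then $t$ minimizes $v_m$, so $v_m'(t)=0$ and the other terms are
nonnegative. If $v_m(t)>0$, then $v_m'=\delta\tr(\N\Ab)\,v_m$, while
\[
v_{m+\e_i}-v_m\ge-\delta\tr(\N\Y_i)\,v_m .
\]
This inequality is Lemma~\ref{lem:step} when $h>0$ and is trivial when $h\le0$.
Since $\sum_i\nu_i\Y_i=\Ab$, the two contributions cancel.

It follows that
\[
P(\theta\A\prec\delta\Ab+L\I)\ge f(1)\ge f(0)=(1-e^{-L})^d .
\]
On this event $\theta\A\prec(1+\delta)\mu\theta\,\I$ by \eqref{eq:identity}.
Dividing by $\theta$, which has the sign of $\delta$, gives both parts. \qed

\subsection{Tightness}\label{sec:tight}

Draw $\mu d$ summands uniformly from $\e_1\e_1^\top,\dots,\e_d\e_d^\top$, and
suppose that $k=(1+\delta)\mu$ is a positive integer. As $d\to\infty$, each
diagonal entry of the sum becomes Poisson with mean $\mu$. Since
$k!\le e\sqrt k\,(k/e)^k$, such a variable equals $k$ with probability at least
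\[
\gamma=\frac{e^{-\mu\varphi(\delta)}}{e\sqrt k}.
\]
Every entry equal to $k$ needs an edit of its own, so at least
$(1-o(1))\gamma d$ edits are needed on average. With a Poisson number of draws
the entries are independent, and the success probability is at most
$(1-\gamma)^d$. So in each of Theorems~\ref{thm:product}--\ref{thm:two} the
coupon collector is the worst case, up to a factor multiplying $e^{-L}$ that is
polynomial in $\mu$ for fixed $\epsilon$.

Two hypotheses are also necessary. Let $m\ge8\mu$ be even, index the coordinates
by the subsets $J\subseteq\{1..m\}$ of size $m/2$, and let $\Y^{(j)}$ be diagonal
with entries $\mathbf 1[j\in J]$. Then $2\mu$ uniform draws have $\Ab=\mu\I$. A
sum of at most $m/2$ of these matrices is singular, and a sum of more has average
eigenvalue above $2\mu$. Hence, for summands of arbitrary rank,
Theorem~\ref{thm:product} fails for a fixed sample size and
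Theorem~\ref{thm:two} fails without weights.

\section{Algorithms}\label{sec:alg}

One procedure proves Theorems~\ref{thm:edit} and \ref{thm:two}. It enforces a
nonempty set $\Delta\subseteq\{\epsilon,-\epsilon\}$ of deviations. Its state
consists of the current sum $\A$ and the part $\T$ of $\Ab$ processed so far. For
$\delta\in\Delta$ let $\theta_\delta=\ln(1+\delta)$ and
$L_\delta=\mu\varphi(\delta)>1$, and put
\[
\Hb_\delta=\theta_\delta\A-\Big(\delta+\frac1\mu\Big)\T-(L_\delta-1)\I .
\]
The state is \emph{feasible} if $\Hb_\delta\prec0$ for all $\delta\in\Delta$. In
a feasible state, the \emph{score} of a summand is
\[
u(\Y)=u_{\A,\T}(\Y)=\sum_{\delta\in\Delta}\tr\big(\N(\Hb_\delta)\Y\big).
\]

A \emph{rule} assigns to each score $u\ge0$ a probability $p(u)$ of keeping a
point, a rate $\kappa u$ of inserting it, and a weight $\omega(u)\in(0,1]$ for
the inserted copy. Here $\kappa\ge0$ is a constant, which must be positive if
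$-\epsilon\in\Delta$. Define
\[
F_\delta(\omega,u)=\frac{\beta}{1-\beta u}\quad\text{with}\quad
\beta=(1+\delta)^\omega-1,
\]
and let $F_\delta=\infty$ if $\beta u\ge1$. With the convention
$0\cdot\infty=0$, the rule is \emph{admissible} if
\begin{equation}\label{eq:adm}
p(u)F_\delta(1,u)+\kappa u\,F_\delta(\omega(u),u)\le\delta
\qquad\text{for all }u\ge0,\ \delta\in\Delta .
\end{equation}

Write $\Yb_i=\E\Y_i$. Algorithm~\ref{alg:repair} spends one unit of time on each
$\Y_i$. It splits this unit into steps short enough for the rates to be
probabilities.

\begin{algorithm}[ht]
\caption{Repair$(\Y_1,\dots,\Y_s)$}\label{alg:repair}
\begin{algorithmic}[1]
\STATE $\A\leftarrow0$, $\T\leftarrow0$
\FOR{$i=1,\dots,s$}
\STATE $\rho\leftarrow1$
\WHILE{$\rho>0$}
\STATE $\tau_0\leftarrow$ the least $t>0$ with
$t\,\big(1+\kappa\,u_{\A,\T+t\Yb_i}(\Yb_i)\big)=1$
\STATE $\tau\leftarrow\min\{\rho,\tau_0\}$, \ $\T\leftarrow\T+\tau\Yb_i$, \
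$u\leftarrow u_{\A,\T}$
\STATE Make at most one of the following two moves:
\STATE \quad\emph{Offer}, w.p.\ $\tau$: let $\Y=\Y_i$ if $\rho=1$, and otherwise
draw a fresh $\Y$ from the law of $\Y_i$. With probability $p(u(\Y))$ add $\Y$
to $\A$.
\STATE \quad\emph{Insert}, w.p.\ $\tau\kappa\,u(\Yb_i)$: draw $\Y$ from the law
of $\Y_i$ reweighted by $u(\Y)/u(\Yb_i)$, and add $\omega(u(\Y))\,\Y$ to $\A$.
\STATE $\rho\leftarrow\rho-\tau$
\ENDWHILE
\ENDFOR
\RETURN $\A$
\end{algorithmic}
\end{algorithm}

An original $\Y_i$ that is not added counts as a deletion. Every other added
matrix counts as an insertion. Both counts are governed by
\[
W=\E\sum_{\text{steps}}\tau\,u(\Yb_i).
\]

\begin{lemma}\label{lem:repair}
Suppose the rule is admissible and $1-p(u)\le\kappa'u$ for all $u$. Then
Algorithm~\ref{alg:repair} is well defined, stays feasible, and ends almost
surely with $\T=\Ab$. In expectation it makes at most $2\kappa W$ insertions and
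$(\kappa+\kappa')W$ deletions. For each $\delta\in\Delta$ and $m\ge1$,
\begin{equation}\label{eq:drift}
\frac1\mu\,\E\sum_{\text{first $m$ steps}}\tau\tr\big(\N(\Hb_\delta)\Yb_i\big)
\le\Phi\big(\Hb_\delta^{(0)}\big)-\E\,\Phi\big(\Hb_\delta^{(m)}\big).
\end{equation}
Here $\Hb^{(m)}_\delta$ is the value after $m$ steps, or the final value if there
are fewer steps. The terms on the left are evaluated just after $\T$ is advanced.
\end{lemma}

\begin{proof}
The initial state is feasible. Consider a step that begins in a feasible state.
The $t\ge0$ for which $(\A,\T+t\Yb_i)$ is feasible form an interval $[0,t^*)$. On
it, the function in line 5 is continuous and starts at $0$. If $t^*=\infty$, the
function is at least $1$ at $t=1$. If $t^*<\infty$, then
$-\ln V(\Hb_\delta)\to\infty$ as $t\uparrow t^*$ for some $\delta$. This $\delta$
is negative, because advancing $\T$ can only lower $\Hb_\epsilon$, and so
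$\kappa>0$. The derivative $-(\delta+1/\mu)\tr(\N(\Hb_\delta)\Yb_i)$ of
$-\ln V(\Hb_\delta)$ must be unbounded near $t^*$, and then so is the function in
line 5. In both cases $\tau_0$ exists and $\tau_0<t^*$. The probabilities of the
two moves sum to at most $1$.

Fix $\delta$. Let $\Hb$, $\Hb'$ and $\Hb''$ be the values of $\Hb_\delta$ before
the step, after advancing $\T$, and after the move. Write $\N',\G'$ for the
matrices at $\Hb'$. Adding $\omega\Y$ to $\A$ adds $\omega\theta_\delta\Y$ to
$\Hb'$. We have $\tr(\N'\Y)\le u(\Y)$, and $F_\delta$ is nondecreasing in $u$. By
\eqref{eq:adm}, a matrix is added only when the corresponding $F_\delta$ is
finite. Lemma~\ref{lem:step} then shows that the state remains feasible and that
$\Phi$ increases by at most $F_\delta(\omega,u(\Y))\tr(\G'\Y)$.

An offered matrix has the law of $\Y_i$ and is independent of the past. So,
conditionally on the past,
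\begin{align*}
\E\,\Phi(\Hb'')
&\le\Phi(\Hb')+\tau\,\E_{\Y}\Big[\big(p\,F_\delta(1,u)
 +\kappa u\,F_\delta(\omega,u)\big)\tr(\G'\Y)\Big]\\
&\le\Phi(\Hb')+\tau\delta\tr(\G'\Yb_i).
\end{align*}
Convexity of $\Phi$ gives
$\Phi(\Hb)\ge\Phi(\Hb')+\tau(\delta+1/\mu)\tr(\G'\Yb_i)$. Since
$\G'\succeq\N'$, we obtain
\[
\E\,\Phi(\Hb'')\le\Phi(\Hb)-\frac\tau\mu\tr(\N'\Yb_i).
\]
Summing over the steps proves \eqref{eq:drift}. As $\Phi\ge0$, this also gives
\begin{equation}\label{eq:W}
W\le\sum_{\delta\in\Delta}\frac{\mu d}{e^{L_\delta-1}-1}.
\end{equation}

Any step that is not the last one for its index $i$ has
$\tau+\kappa\tau u(\Yb_i)=1$. The expected number of steps is therefore at most
$2s+\kappa W$, and the algorithm ends almost surely.

It remains to count the edits. Let $\tau_1$ be the length of the first step for
index $i$, and let $u$ be the score in that step. Then
$1-\tau_1\le\kappa\tau_1u(\Yb_i)$. Given the past, $1-\tau_1$ is both the
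probability that $\Y_i$ is not offered and the expected number of fresh copies
offered for this index. Summed over $i$, each of these two counts has expectation
at most $\kappa W$. Insert moves contribute $\kappa W$. Finally, $\Y_i$ is offered
and refused with probability at most $\kappa'\tau_1u(\Yb_i)$, which contributes
at most $\kappa'W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edit}}

Both parts use the rule \eqref{eq:rule}, whose factor $h$ cancels the denominator
of $F_\delta$.

For Part 1 take $\Delta=\{\epsilon\}$, $\kappa=0$ and $p(u)=(1-\epsilon u)_+$.
The left side of \eqref{eq:adm} is $\epsilon$ or $0$, so the rule is admissible.
There are no insertions, and at most $\epsilon W$ deletions in expectation.

For Part 2 take $\Delta=\{-\epsilon\}$, $\kappa=\epsilon$ and $p=\omega=1$. The
left side of \eqref{eq:adm} is
$(1+\epsilon u)\frac{-\epsilon}{1+\epsilon u}=-\epsilon$. There are at most
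$2\epsilon W$ insertions in expectation. At the end we put back every $\Y_i$ that
was not offered, which can only increase $\A$.

The stated counts now follow from \eqref{eq:W}. In both parts
$(\delta+1/\mu)\Ab\preceq(\delta\mu+1)\I$. In Part 2 this uses
$\delta+1/\mu<0$, which holds because $1<L\le\epsilon\mu$. Feasibility of the
final state and \eqref{eq:identity} give
\[
\theta_\delta\A\prec(\delta\mu+L)\I=(1+\delta)\mu\theta_\delta\,\I,
\]
and we divide by $\theta_\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

The upper barrier needs points of high score to be sampled less often, and the
lower barrier needs them more often. We satisfy both by sampling such points more
often and with smaller weights. Take $\Delta=\{\epsilon,-\epsilon\}$, or
$\Delta=\{-\epsilon\}$ for the one-sided claim, and set
\[
p(u)=(1-32u)_+,\qquad\kappa=64,\qquad
\omega(u)=\min\Big\{\frac12,\frac1{64u}\Big\}.
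\]
This rule satisfies
\begin{equation}\label{eq:unbiased}
p+\kappa u\omega=1,\qquad p+\kappa u\omega^2\le1 .
\end{equation}

\paragraph{Admissibility.}
For $|\delta|\le\frac12$ and $\omega\le\frac12$, Taylor's theorem shows that
$\beta=(1+\delta)^\omega-1$ satisfies
$\beta\le\omega\delta-\omega\delta^2/9$ and $|\beta|\le2\omega|\delta|$. Since
$\omega u\le1/64$, we have $|\beta|u\le1/64$, and
\[
F_\delta(\omega,u)=\beta+\frac{\beta^2u}{1-\beta u}
\le\omega\delta-\frac{\omega\delta^2}9+\frac{4\omega\delta^2}{63}
=\omega\Big(\delta-\frac{3\delta^2}{63}\Big).
\]
So the second term of \eqref{eq:adm} is at most $(1-p)(\delta-3\delta^2/63)$.
This suffices when $p=0$. When $p>0$, we have $u=(1-p)/32$ and
$|\delta|u\le1/64$, so
\[
pF_\delta(1,u)\le p\delta+\frac{\delta^2u}{1-\delta u}
\le p\delta+(1-p)\frac{2\delta^2}{63}.
\]
The two terms add up to at most $\delta$.

\paragraph{The spectral bound.}
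We have $\delta\ge\theta_\delta$ and $\Ab\preceq\mu\I$. Feasibility of the final
state and \eqref{eq:identity} give, for each $\delta\in\Delta$,
\[
\theta_\delta(\A-\Ab)\prec\Big(\delta-\theta_\delta+\frac1\mu\Big)\Ab
+(L_\delta-1)\I\preceq\big(\mu(\delta-\theta_\delta)+L_\delta\big)\I
=\theta_\delta\,\delta\mu\,\I .
\]
Dividing by $\theta_\delta$ gives the required inequalities.

\paragraph{Mean and variance.}
Let $g$ be a bounded vector-valued function of a draw. Let $\widehat g$ be the
weighted sum of $g$ over all added draws. By \eqref{eq:unbiased}, the
contribution of one step has conditional mean $\tau\,\E g(\Y_i)$ and conditional
second moment at most $\tau\,\E\|g(\Y_i)\|^2$. The step lengths for each $i$ sum
to $1$. The centered contributions therefore form a martingale bounded in $L^2$,
and
\begin{equation}\label{eq:variance}
\E\,\widehat g=\sum_i\E g(\Y_i),\qquad
\E\|\widehat g-\E\widehat g\|^2\le\sum_i\E\|g(\Y_i)\|^2 .
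\end{equation}
In particular $\E\A=\Ab$. For the same reason, $\E\A=\E\T$ after any fixed number
of steps.

\paragraph{The number of edits.}
To remove $d$ from \eqref{eq:W} we subtract the tangent of the potential, as is
done in intrinsic dimension bounds \cite{minsker}. The gradient of $\Phi$ at
$\Hb_\delta^{(0)}=(1-L_\delta)\I$ is $a_\delta\I$, where
\[
a_\delta=\frac{e^{1-L_\delta}}{(1-e^{1-L_\delta})^2}\le7e^{-L_\delta}.
\]
Here we used $L_\delta\ge L\ge2$, which follows from
$\varphi(-\epsilon)\ge\varphi(\epsilon)$. By convexity, and since $\E\A=\E\T$ and
$\T\preceq\Ab$, the right side of \eqref{eq:drift} is at most
\[
a_\delta\,\E\tr\big(\Hb_\delta^{(0)}-\Hb_\delta^{(m)}\big)
\le a_\delta\Big(\delta-\theta_\delta+\frac1\mu\Big)\tr\Ab .
\]
For $|\delta|\le\frac12$ we have
$\delta-\theta_\delta\le\delta^2\le3\varphi(\delta)$. Letting $m\to\infty$,
\[
W\le\sum_{\delta\in\Delta}7e^{-L_\delta}(3L_\delta+1)\tr\Ab
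\le56\,Le^{-L}\tr\Ab .
\]
By Lemma~\ref{lem:repair} with $\kappa'=32$, the expected number of edits is at
most $224W$. \qed

\medskip
For rank-one summands the weights can be removed. Kyng, Luh and Song \cite{kls}
show that weights $\omega_j\in[0,1]$ on rank-one matrices $\Y_j\succeq0$ can be
rounded to $\{0,1\}$ while changing the sum by at most
$4\|\sum_j\omega_j(1-\omega_j)\Y_j^2\|^{1/2}$ in norm. For our inserted matrices
this is at most $4\|\A\|^{1/2}<5\sqrt\mu$. So the same number of edits yields an
unweighted sum within $\epsilon\mu+5\sqrt\mu$ of $\Ab$.

\subsection{Proof of Theorem~\ref{thm:ridge}}

Let $\z_i=\Z^{-1/2}\x_i$ and $\B=\sum_i\z_i\z_i^\top$. Then $\|\z_i\|^2=l_i$,
$\tr\B=d_\lambda$ and $\I-\B=\lambda\Z^{-1}\succeq0$. To a draw of index $i$ we
associate the summand $\mu\z_i\z_i^\top/(sq_i)$, so that $\Ab=\mu\B$. Apply the
one-sided case of Theorem~\ref{thm:two}, keeping track of the index of each draw.
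This gives the bound on the number of added indices.

Let $c_i$ be the total weight of index $i$ divided by $sq_i$, and $c_i=0$ if
$q_i=0$. Then
\[
\Z^{-1/2}\widehat\Z\Z^{-1/2}=\A/\mu+\I-\B\succ(1-\epsilon)\I .
\]
Let $\eta_i=y_i-\x_i^\top\w_\lambda$. The normal equations read
$\sum_i\eta_i\x_i=\lambda\w_\lambda$, so
$\wh-\w_\lambda=\widehat\Z^{-1}\sum_i(c_i-1)\eta_i\x_i$. Therefore
\[
R(\wh)-R^*=\|\Z^{1/2}(\wh-\w_\lambda)\|^2
\le\frac1{(1-\epsilon)^2}\Big\|\sum_i(c_i-1)\eta_i\z_i\Big\|^2 .
\]
Apply \eqref{eq:variance} to $g(i)=\eta_i\z_i/(sq_i)$. The expected squared norm
on the right is at most $\sum_{i:q_i>0}\eta_i^2l_i/(sq_i)\le R^*/\mu$. \qed

\medskip
This also covers the noise model of \cite{dw}, in which $\y$ is $\X^\top\w^*$
plus centered noise with covariance at most $\sigma^2\I$, and
$\lambda\|\w^*\|^2\le\sigma^2$. There $\E R^*\le\E R(\w^*)\le(n+1)\sigma^2$, and
the bias-variance calculation of \cite{dw} gives
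$\E\|\X^\top(\w_\lambda-\w^*)\|^2\le\sigma^2d_\lambda$. By the triangle
inequality, repaired leverage score sampling satisfies
\[
\E\,\frac1n\|\X^\top(\wh-\w^*)\|^2\le\sigma^2d_\lambda
\bigg(\frac{\sqrt{1+1/n}}{(1-\epsilon)\sqrt s}+\frac1{\sqrt n}\bigg)^2 .
\]

\subsection{Proof of Theorem~\ref{thm:rounds}}

We keep the notation $\z_i,\B$ and use the coordinates $\vv=\Z^{1/2}\w$. With
$\bb=\sum_iy_i\z_i$, the objective becomes
\[
R(\vv)=\sum_i(y_i-\z_i^\top\vv)^2+\vv^\top(\I-\B)\vv=R^*+\|\vv-\bb\|^2 .
\]
Each round of Algorithm~\ref{alg:rounds} fits the directions that its sample
covers well, and passes the remaining subspace to the next round.

\begin{algorithm}[ht]
\caption{Rounds$(\X,s,r,\lambda)$}\label{alg:rounds}
\begin{algorithmic}[1]
\STATE $\Pb_1\leftarrow\I$, $\vv_1\leftarrow0$, $j\leftarrow1$
\WHILE{$j\le r$ and $\Pb_j\ne0$}
\STATE Draw $s_j=\lceil s/2^j\rceil$ indices i.i.d.\ from
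$q_i=\|\Pb_j\z_i\|^2/D_j$, where $D_j=\tr(\Pb_j\B)$
\STATE $c_i\leftarrow(\text{number of draws of }i)/(s_jq_i)$, or $0$ if $q_i=0$
\STATE $\M_j\leftarrow\Pb_j\big(\I-\B+\sum_ic_i\z_i\z_i^\top\big)\Pb_j$
\STATE $\Q_j\leftarrow$ the spectral projection of $\M_j$ for eigenvalues
$\ge\frac12$
\STATE $\vv_{j+1}\leftarrow$ the minimizer of
$\sum_ic_i(y_i-\z_i^\top\vv)^2+\vv^\top(\I-\B)\vv$ over $\vv_j+\range\Q_j$
\STATE $\Pb_{j+1}\leftarrow\Pb_j-\Q_j$, \ $j\leftarrow j+1$
\ENDWHILE
\RETURN $\wh=\Z^{-1/2}\vv_j$
\end{algorithmic}
\end{algorithm}

A unit vector $\vv\in\range\Pb_{j+1}$ has
$\vv^\top(\I-\B)\vv\le\vv^\top\M_j\vv<\frac12$. Hence $D_{j+1}>0$ whenever
$\Pb_{j+1}\ne0$, and line 3 is well defined.

\subsubsection{Proof of Part 1}

Let $\vv^\circ=\vv_j+\Pb_j(\bb-\vv_j)$ be the minimizer of $R$ over
$\vv_j+\range\Pb_j$, and put
\[
R_j=R(\vv^\circ)=R^*+\|(\I-\Pb_j)(\vv_j-\bb)\|^2 .
\]
Thus $R_1=R^*$, and $R_j=R(\vv_j)$ once $\Pb_j=0$. For $\x\in\range\Pb_j$, the
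objective in line 7 at $\vv^\circ+\x$ is a constant plus
$\x^\top\M_j\x-2\x^\top\zb$, where
\[
\zb=\sum_i(c_i-1)(y_i-\z_i^\top\vv^\circ)\Pb_j\z_i .
\]
Since $\Q_j$ commutes with $\M_j$, we get
$\Q_j(\vv_{j+1}-\bb)=\Q_j\M_j^+\zb$, which has norm at most $2\|\zb\|$. Hence
$R_{j+1}\le R_j+4\|\zb\|^2$. The draws are independent, so conditionally on the
earlier rounds $\E\|\zb\|^2\le(D_j/s_j)R_j$. With $\mu_j=s_j/D_j$ this gives
\begin{equation}\label{eq:loss}
\E R_{j+1}\le(1+4/\mu_j)R_j .
\end{equation}

Next we bound the dimension that is passed on. Apply the one-sided case of
Theorem~\ref{thm:two} on $\range\Pb_j$, with $\epsilon=\frac12$, $\mu=\mu_j$ and
summands $\Pb_j\z_i\z_i^\top\Pb_j/\|\Pb_j\z_i\|^2$. The inserted rank-one
matrices, divided by $\mu_j$, lift all eigenvalues of $\M_j$ on this subspace
above $\frac12$. So there are at least $\rank\Pb_{j+1}$ of them. As
$\varphi(-\frac12)>\frac17$, for $\mu_j$ above an absolute constant we obtain
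\begin{equation}\label{eq:rank}
\E\rank\Pb_{j+1}\le s_je^{-\mu_j/8}.
\end{equation}

Put $m_1=s/(2d_\lambda)$, $m_{j+1}=e^{m_j/16}$ and $K=C/2$, so that
$m_1\ge K\ln^{(r)}d_\lambda$. For large $C$ we have $e^{m/16}\ge3me^{m/K}$ for
all $m\ge K$. Hence $m_{j+1}\ge3m_j$ and $m_{j+1}/K\ge e^{m_j/K}$. It follows
that
\[
\sum_j\frac1{m_j}\le\frac2{m_1},\qquad
m_{r+1}\ge3m_1e^{m_r/K}\ge3m_1d_\lambda>s .
\]

Call an index $j\ge2$ good if $\rank\Pb_j\le s_j/m_j$, and call $j=1$ good. A
good index with $\Pb_j\ne0$ has $\mu_j\ge m_j$. By \eqref{eq:rank}, Markov's
inequality and $s_j\le2s_{j+1}$, it is followed by a bad index with probability
at most $2m_{j+1}e^{-m_j/8}=2/m_{j+1}$. If $r+1$ is good, then
$\rank\Pb_{r+1}<1$.

Let $J$ be the first index that is bad or has $\Pb_J=0$. Then $J\le r+1$, and
$\Pb_J=0$ with probability at least $1-4/m_1\ge0.95$. By \eqref{eq:loss},
\[
\E R_J\le e^{8/m_1}R^*\le(1+32d_\lambda/s)R^* .
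\]
Markov's inequality for $R_J-R^*\ge0$ shows that
$R_J\le(1+640d_\lambda/s)R^*$ with probability at least $0.95$. \qed

\subsubsection{Proof of Part 2}

Let $\y$ be uniform in $\{\pm1\}^d$, so that $0<R^*\le\lambda d=1/d$. The sign at
an index that is never drawn is independent of everything the method sees. If
there is such an index, then $R(\wh)\ge1$ with conditional probability at least
$\frac12$. It is thus enough to show that some index is missed with probability
at least $\frac23$. This is clear for $s<d$, so assume $s\ge d$.

Suppose $m\ge2$ indices are unseen before a round, and let $U$ be the number
unseen after it. Jensen's inequality gives
$\E U\ge m(1-1/m)^s\ge me^{-2s/m}$. The events of missing two different indices
are negatively correlated, so $\mathrm{Var}\,U\le\E U$. Therefore
$P(U<\E U/2)\le4/\E U$.

Define $b_0=d$ and $b_{j+1}=\frac12b_je^{-2s/b_j}\le b_j/14$. The numbers
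$t_j=8s/b_j\ge8$ satisfy $t_{j+1}=2t_je^{t_j/4}\le e^{t_j}$. Since
$8\le t_0\le\ln^{(r)}d$, we get $t_r\le d$, and so $b_r\ge8$. If at least $b_j$
indices are unseen after round $j$, then fewer than $b_{j+1}$ are unseen after
round $j+1$ with probability at most $2/b_{j+1}$. These probabilities sum to at
most $\frac28\cdot\frac{14}{13}<\frac13$. Averaging over $\y$ gives a fixed $\y$
with the stated property. \qed

\section{Conclusions}\label{sec:conc}

An i.i.d.\ leverage score sample of linear size may fail, but on every dataset it
is on average an exponentially small fraction of edits away from a sample that
succeeds. The rate is that of the coupon collector. The reason is that the
cancellation behind volume sampling survives the passage to the matrix
exponential, so that one potential yields both the Chernoff exponent and a hard
barrier.

Two questions remain open. Algorithm~\ref{alg:repair} recomputes a matrix
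function at every step, and we have not tried to match the running time of
leverage score sampling or to optimize the constant in Theorem~\ref{thm:two}.
Also, Theorem~\ref{thm:product} treats one tail at a time. The example in
Section~\ref{sec:tight} rules out a two-sided product bound for arbitrary
summands, but such a bound may hold for summands of rank one.

\begin{thebibliography}{99}\small

\bibitem{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via
quantum channels. \emph{IEEE Trans. Inform. Theory}, 48(3), 2002.

\bibitem{alo} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and
regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.

\bibitem{araki} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett.
Math. Phys.}, 19, 1990.

\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

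\bibitem{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted
data. In \emph{STOC}, 2017.

\bibitem{cp} X.~Chen and E.~Price. Active regression via linear-sample
sparsification. In \emph{COLT}, 2019.

\bibitem{cd} A.~Chkifa and M.~Dolbeault. Randomized least-squares with minimal
oversampling and interpolation in general spaces. \emph{SIAM J. Numer. Anal.},
62(4), 2024.

\bibitem{cdku} A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich. Constructive
discretization and approximation in reproducing kernel Hilbert spaces.
arXiv:2602.18719, 2026.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate
matrix product in terms of stable rank. In \emph{ICALP}, 2016.

\bibitem{shs} M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato. Sparse sums
of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12(1), 2016.

\bibitem{dlm} M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney. Bayesian experimental
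design using regularized determinantal point processes. In \emph{AISTATS}, 2020.

\bibitem{dw} M.~Derezi\'nski and M.~K. Warmuth. Subsampling for ridge regression
via regularized volume sampling. In \emph{AISTATS}, 2018. arXiv:1710.05110.

\bibitem{dwh} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Correcting the bias in
least squares regression with volume-rescaled sampling. In \emph{AISTATS}, 2019.

\bibitem{fo} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random
graphs. \emph{Random Structures Algorithms}, 27(2), 2005.

\bibitem{hp} F.~Hiai and D.~Petz. The Golden--Thompson trace inequality is
complemented. \emph{Linear Algebra Appl.}, 181, 1993.

\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constr. Approx.}, 49, 2019.

\bibitem{kls} R.~Kyng, K.~Luh, and Z.~Song. Four deviations suffice for rank 1
matrices. \emph{Adv. Math.}, 375, 2020.

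\bibitem{llv} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and
regularization of random graphs. \emph{Random Structures Algorithms}, 51(3), 2017.

\bibitem{leesun} Y.~T. Lee and H.~Sun. Constructing linear-sized spectral
sparsification in almost-linear time. In \emph{FOCS}, 2015.

\bibitem{lw} C.~Lenzen and R.~Wattenhofer. Tight bounds for parallel randomized
load balancing. In \emph{STOC}, 2011.

\bibitem{mld} L.~Ma, Q.~Li, and P.~Drineas. The advantages of fresh sketching for
ridge regression. arXiv:2609.38565, 2026.

\bibitem{minsker} S.~Minsker. On some extensions of Bernstein's inequality for
self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.

\bibitem{rda} N.~Rajaraman, Devvrit, and P.~Awasthi. Semi-supervised active
linear regression. In \emph{NeurIPS}, 2022. arXiv:2106.06676.

\bibitem{rv} E.~Rebrova and R.~Vershynin. Norms of random matrices: local and
global problems. \emph{Adv. Math.}, 324, 2018.

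\bibitem{sv} N.~Srivastava and R.~Vershynin. Covariance estimation for
distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41(5), 2013.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12(4), 2012.

\end{thebibliography}
\end{document}
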